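# Sharp Leading Constants for Collision Entropy Estimation and Applications to Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent samples are needed to estimate the collision entropy of a source within $\delta$ nats with probability $1-\epsilon$. Let $K=e^{H_2}$ and $t=e^{2(H_2-H_3)}-1$, where $H_2,H_3$ are the Rényi entropies of the source. Let $z$ be the two-sided Gaussian $\epsilon$-quantile, and let $n_*$ solve $z^2(4t/n+2K/n^2)=\delta^2$.

We give an estimator that knows nothing about the source and, as $\delta\to0$, succeeds with $(1+o(1))n_*$ samples. This holds uniformly over all sources and all $\epsilon\le 1/2$, provided that $n_*\gg\delta^{-1}\ln(2/\epsilon)$. Under a regularity condition, no estimator succeeds with a constant fraction fewer samples, even on a small neighbourhood of the source. Given a priori bounds on $H_2$ and on $H_2-H_3$, both large compared with $\delta$, this determines the minimax sample size up to a factor $1+o(1)$ at every confidence level. The result corrects and sharpens a bound of Skorski. The best previous instance-wise bounds, due to Adar, were tight up to constant factors and at constant confidence.

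**Keywords:** Entropy Estimators, Collision Entropy, Sample Complexity, Anomaly Detection

## 1 Introduction

### 1.1 Collision Entropy and its Applications

The collision entropy of a distribution $p$ is $H_2=-\ln Q$, where $Q=\sum_xp(x)^2$ is the probability that two independent samples agree. It controls how much randomness universal hashing can extract from a source. It is also used to monitor random number generators [BL05] and network traffic [XLZ11]. A monitor runs on very many windows of data, so its error probability per window must be tiny. Its reaction time is the sample size, so constant factors matter as well.

### 1.2 Estimating Collision Entropy

We consider the following question.

> **Exact cost of estimation:** For a given source, accuracy $\delta$ and error probability $\epsilon$, what is the least sufficient number of samples, including the leading constant?

Throughout, entropies are in nats, $0<\epsilon\le\frac12$, and
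$$K=e^{H_2},\qquad t=e^{2(H_2-H_3)}-1,\qquad r=e^{H_2-H_\infty},\qquad L=\ln(2/\epsilon).$$
The number $z$ is defined by $\bar\Phi(z)=\epsilon/2$, where $\bar\Phi$ is the standard normal upper tail. For accuracy $\delta$ in bits, replace $\delta$ by $\delta\ln2$.

**The Gaussian benchmark.** The fraction of colliding pairs among $n$ samples has relative variance $\frac{4(n-2)t+2(K-1)}{n(n-1)}$. We work with the simpler expression
$$\sigma_n^2=\frac{4t}{n}+\frac{2K}{n^2}.$$
An estimator with Gaussian error of this variance would need $z\sigma_n\le\delta$, that is, $n\ge n_*$, where
$$n_*=n_*(t,K)=\frac{2tz^2}{\delta^2}+\sqrt{\frac{4t^2z^4}{\delta^4}+\frac{2Kz^2}{\delta^2}}.\tag{1}$$
We also write $n_*(p)$. The usual estimators do not meet this benchmark. Collision counting, with or without a median over blocks, can miss it by a factor polynomial in $K$ (Proposition 1).

**The estimator.** Let $I(u,\mu)=u\ln(u/\mu)-u+\mu$. For a small parameter $\eta>0$, put $\psi(0)=0$ and, for $u>0$,
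$$G(u)=\min_{\mu>0}\{\mu^2+2\mu^3+I(u,\mu)\},\qquad \psi(u)=\max\Big\{\min(u,\eta),\ \min\Big(\frac{G(u)}u,\frac17\Big)\Big\}.\tag{2}$$
The minimizer in $G$ is the positive root of $\mu+2\mu^2+6\mu^3=u$.

> **Algorithm 1: Damped Collision Estimator**
>
> **Input:** samples $x_1,\dots,x_n$; parameters $\delta,\epsilon,\eta$.
>
> 1. Set $m=(1-\eta)n$ and draw $N\sim\mathrm{Poi}(m)$. If $N>n$, return $0$.
> 2. Let $N_x$ count the occurrences of $x$ among $x_1,\dots,x_N$.
> 3. Set $B=2L/\delta$ and $W(\theta)=\sum_{x:N_x\ge1}N_x\,\psi(\theta(N_x-1))$.
> 4. Find $\hat\theta>0$ with $|W(\hat\theta)-B|\le\eta B/2$. If there is none, return $0$.
> 5. Return $\widehat H=-\ln\widehat Q$, where $\widehat Q=W(\hat\theta)/(\hat\theta N^2)$.

**How the algorithm works.** The function $\psi$ is the identity near zero and is bounded. Hence $W(\theta)/\theta$ counts ordered colliding pairs, with reduced weight for very frequent symbols. Step 4 selects the damping scale from the data. It can be done by bisection, since $W$ is continuous and nondecreasing. Only the counts are stored.

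### 1.3 Our Contribution

The main theorem of Skorski [Sko] states that $O(e^{2(H_2-H_3)}\delta^{-2}\log(1/\epsilon))$ samples suffice. We replace this by the benchmark (1), in two steps:

(a) Algorithm 1 meets the benchmark with leading constant one, simultaneously for all confidence levels.

(b) Under a regularity condition, no algorithm beats the benchmark, even locally.

**Theorem 1 (Upper Bound).** *There are universal constants $C,\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ there is $\kappa>0$ with the following property. For all $\delta\le\kappa$, all $\epsilon\le\frac12$ and every source $p$, Algorithm 1 provides a $(\delta,\epsilon)$-approximation to $H_2(p)$ whenever*
$$n\ \ge\ \max\Big\{(1+C\eta)\,n_*(p),\ \frac{L}{\kappa\delta}\Big\}.$$
*If $z$ is replaced by $\sqrt{2L}$ in (1), one can take $\kappa=\eta^5/8$.*

The second term is negligible when $t\gg\delta$ or $K\gg L$. Fixing $\eta$ and running the algorithm with accuracy $\kappa\delta$ gives, for all $\delta\le1$, the sufficient sample size
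$$O\Big(\frac{tL}{\delta^2}+\frac{\sqrt{KL}}{\delta}+\frac L\delta\Big).\tag{3}$$

For the converse, let $\mathcal U_\eta(p)$ be the set of distributions $q$ such that
$$|q(x)-p(x)|\le\eta p(x)\ \text{ for all }x,\qquad K(q)\le K(p),\qquad t(q)\le(1+\eta)t(p)+10^3\delta/\eta^2 .$$

**Theorem 2 (Local Lower Bound).** *For every $\eta\in(0,\frac12]$ there is $\kappa>0$ with the following property. Let $\delta\le\kappa$ and $\epsilon\le\frac12$, and let $p$ satisfy*
$$n_*(p)\ge\frac{r(p)\,L}{\kappa\delta}.\tag{R}$$
*Then no algorithm with $n\le(1-\eta)n_*(p)$ samples provides a $(\delta,\epsilon)$-approximation for all $q\in\mathcal U_\eta(p)$. Moreover, $n_*(q)\le(1+2\eta)n_*(p)$ for all these $q$.*

Since $r\ge1$, the two theorems match under (R).

**Remark 1 (When (R) holds).** Condition (R) holds in each of the following cases, with thresholds depending on $\kappa$:

- for each fixed source that is not uniform on its support, all small enough $\delta$, and all $\epsilon$;
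- for every source, when $L/K$ and $L\delta$ are small enough;
- for uniform sources, when $L/K$ is small enough.

In the setting of [Sko], with a priori bounds on the entropies, (R) is not needed.

**Corollary 1 (Exact Complexity with Bounded Entropy).** *The following hold uniformly in $\epsilon\in(0,\frac12]$.*

*(a) Consider all finitely supported sources with $H_2\le M$ and $H_2-H_3\le\Delta$, and put $T=\min\{e^{2\Delta},e^{M/2}\}-1$. If $\delta\to0$ and $\delta/T\to0$, the minimax sample size is*
$$(1+o(1))\,n_*(T,e^M).$$
*With no constraint on the gap ($\Delta=\infty$), this equals $(4+o(1))(e^{M/2}-1)z^2/\delta^2$.*

*(b) For all sources on $k$ symbols, as $k\to\infty$ and $\delta\to0$, the minimax sample size is $\big(\frac{3\sqrt3}{4}+o(1)\big)\sqrt k\,z^2/\delta^2$.*

The next proposition shows that a new estimator is needed.

**Proposition 1 (Medians of Blocks).** *Let $p$ be uniform on $K\ge64$ symbols and let $\delta\le1$. Split the sample into any number $\ell\ge1$ of equal blocks, and estimate $Q$ by the median of the block collision frequencies. If this provides a $(\delta,\epsilon)$-approximation, then $n\ge\sqrt K\ln(1/\epsilon)/(4\ln K)$.*

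For $\delta=K^{-1/8}$ and $L=\sqrt K$, such estimators need $\Omega(K/\ln K)$ samples. Algorithm 1 needs $(2+o(1))K^{7/8}$, and this is locally optimal.

**Remark 2 (A correction).** The formal definition of approximation in [Sko] is one-sided, but the analysis there is two-sided, as is ours. Read in the two-sided sense, its Theorem 1 lacks a term: for uniform sources it does not depend on $K$, contrary to Proposition 1. The term $n^2p_2$ is dropped in its variance formula (6). Its corollary for $H_2\le M$ has the correct order, and Corollary 1(a) supplies the constant.

| authors | number of samples | tightness |
|---|---|---|
| [AOST15] | $O(\sqrt k\,L/\delta^2)$ | worst case over $k$ symbols |
| [Sko], [OS17], [Sko26] | $O(\sqrt K\,L/\delta^2)$ | worst case, up to constants |
| [Ada26] with a median | $O(tL/\delta^2+\sqrt K\,L/\delta)$ | per source, up to constants, for constant $\epsilon$ |
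| **this work** | $(1+o(1))n_*$, if $\delta\to0$ and $n_*\gg L/\delta$ | per source under (R), up to $1+o(1)$, for all $\epsilon$ |

Table 1: Sample sizes for estimating collision entropy.

### 1.4 Related works

*Worst-case bounds.* Acharya et al. [AOST15] found the dependence on the alphabet size, and [Sko, OS17] replaced the alphabet size by the entropy. Skorski [Sko26] recently proved that plain collision counting is minimax optimal up to constants, jointly in all parameters and for all integer orders. See also [AK26, Wan26] for other orders.

*Instance-wise bounds.* The closest work is by Adar [Ada26], who answered a question of Batu arising from [BC17]. He proved that $\Theta(t/\delta^2+\sqrt K/\delta)$ samples are necessary and sufficient for each source at constant confidence. Compared with a median of his estimates, (3) saves a factor $\sqrt L$ in the second term, and Theorems 1 and 2 also identify the constant. His estimator is unbiased and chooses its own sample size. Ours has neither property: as in [Sko], the number $n$ is given.

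*Sharp constants.* Huang and Meyn [HM13] and Gupta and Price [GP22] obtained sharp constants for testing uniformity on a known alphabet. The idea of keeping a statistic quadratic in the bulk and linear in the tails appears in [GP22], where it is centred at the known expected count. Here the expected counts are unknown and may have very different sizes. Our $\psi$ is a Poisson analogue of Catoni's influence function for mean estimation [Cat12]. Step 4 resembles the data-driven choice of scale of Lee and Valiant [LV21]. Proposition 1 follows an argument of the kind that [GP22] attributes to Peebles.

*Lower bounds.* Our prior combines Paninski's random signs [Pan08] with a deterministic tilt in the direction $p(x)/Q-1$. Adar [Ada26] uses these two perturbations separately. The exact constant requires applying both at once, in the right proportion.

### 1.5 Applications

Section 4 gives window lengths for detecting an entropy drop. It also shows that the guarantee survives adversarial replacement of a small number of samples.

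### 1.6 Organization

Section 2 collects notation and standard facts. Section 3 proves the results above. Applications are in Section 4, and Section 5 lists what remains open.

## 2 Preliminaries

Sources have finite support, and sums over $x$ range over the support.

**Definition 1 (Rényi Entropy).** We put $H_\alpha(p)=\frac1{1-\alpha}\ln\sum_xp(x)^\alpha$ and $H_\infty(p)=-\ln\max_xp(x)$. Thus $K=1/Q$, $t=\sum_xp(x)^3/Q^2-1$ and $r=\max_xp(x)/Q$.

**Definition 2 (Entropy Estimator).** An algorithm provides a $(\delta,\epsilon)$-approximation for $p$ if, on $n$ independent samples from $p$, its output satisfies $\Pr[|\widehat H-H_2(p)|>\delta]\le\epsilon$.

We use $z>0.67$, $z^2\le2L$, $L=O(z^2)$, and $z^2/(2L)\to1$ as $\epsilon\to0$.

**Lemma 1.** *Let $d_x=p(x)/Q-1$. Then $\sum_xp(x)d_x=0$, $\sum_xp(x)d_x^2=t$, and $r(r-1)^2/K\le t\le\sqrt K-1$. Moreover,*
$$\max\Big\{\frac{4tz^2}{\delta^2},\frac{z\sqrt{2K}}\delta\Big\}\le n_*\le\frac{4tz^2}{\delta^2}+\frac{z\sqrt{2K}}\delta,\qquad \frac{\sigma_m^2}{a^2}\le\sigma_{am}^2\le\frac{\sigma_m^2}{a}\quad(a\ge1).$$

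*Proof.* Expanding gives the two identities. Keeping only the largest atom in the second gives the lower bound on $t$. The upper bound is $\|p\|_3\le\|p\|_2$. The rest is immediate from the definitions. ∎

**Poisson facts.** Write $\mathbb E_\lambda$ for expectation over $N\sim\mathrm{Poi}(\lambda)$. Then
$$\mathbb E_\lambda\big[e^{a(N-\lambda)}F(N)\big]=e^{\lambda(e^a-1-a)}\,\mathbb E_{\lambda e^a}F(N),\tag{4}$$
$$\Pr[N=j]\le e^{-I(j,\lambda)},\qquad \Pr[|N-\lambda|\ge y]\le2\exp\Big(-\frac{y^2}{2\lambda+2y/3}\Big).\tag{5}$$
For $u\ge\mu$ we have the standard bounds
$$I(u,\mu)\ge\frac{(u-\mu)^2}{2\mu+2(u-\mu)/3}\ge\frac{(u-\mu)^2}{2u}.\tag{6}$$
Minimizing over $u\ge0$ gives
$$I(u,\mu)+I(u,\nu)\ge(\sqrt\mu-\sqrt\nu)^2,\qquad I(u,\mu)+au\ge\mu(1-e^{-a}).\tag{7}$$

For a Poisson sample of mean size $m$, the counts $N_x$ are independent with means $\lambda_x=mp(x)$. Put $c=mQ$ and $v(\lambda)=4\lambda(\lambda-c)^2+2\lambda^2$. By Lemma 1,
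$$\sum_xv(\lambda_x)=(m^2Q)^2\sigma_m^2.\tag{8}$$

We also use Curtiss's theorem [Cur42]: if moment generating functions converge pointwise, on an interval around zero, to that of a given law, then the laws converge weakly to it.

## 3 Main Result

Each theorem is derived from two lemmas. The four lemmas are proved in Section 3.4.

### 3.1 The Upper Bound

In this subsection and in the proofs of Lemmas 2 and 3, $\eta\le\eta_0\le1/32$ and implied constants are universal.

**Lemma 2 (Influence Function).** *The function $\psi$ is continuous and nondecreasing, $\psi(u)/u$ is nonincreasing, $0\le\psi\le\frac17$, and $\psi(u)=u$ on $[0,\eta]$. For all $u\ge0$ and $\mu>0$,*
$$|u\psi(u)-\mu^2|\le I(u,\mu)+2(1-4\eta)^{-3}\mu^3.\tag{9}$$

Put $w(0)=0$ and $w(j)=j\psi(\theta(j-1))$ for $j\ge1$, so that $W(\theta)=\sum_xw(N_x)$. The monotonicity properties give $(j-1)\psi(\theta j)\le w(j)\le j\psi(\theta j)$. Hence
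$$|w(j)-j\psi(\theta j)|\le\tfrac17,\qquad 0\le w(j+1)-w(j)\le\tfrac27.\tag{10}$$

The next lemma bounds the exponential moments of each symbol's contribution by those of a Gaussian, whatever the mass of the symbol.

**Lemma 3 (One Symbol).** *Let $\lambda,\theta,c>0$, $\mu=\theta\lambda$ and $\gamma=\theta c$, and suppose $\theta,\gamma\le\eta^5$. For $N\sim\mathrm{Poi}(\lambda)$, let*
$$Y=w(N)-\theta\lambda^2-2\theta c(N-\lambda).$$

*(i) If $\mu\le\eta/8$ and $|s|\le1$, then $\ln\mathbb Ee^{sY}=\theta^2v(\lambda)\big(s^2/2+O(\omega)\big)$, where $\omega=\max\{\theta,\mu,\gamma\}$.*

*(ii) For every $\lambda$, $\ \ln\mathbb Ee^{\pm Y}\le(1+O(\eta))\,\theta^2v(\lambda)/2$.*

*Proof of Theorem 1.* Extend the sample to an infinite independent sequence, so that the counts are defined also when $N>n$. Take $\kappa\le\eta^5/8$ and put
$$\xi=\frac Nm-1,\qquad R(\theta)=\frac{W(\theta)}{\theta m^2Q}-1-2\xi,\qquad\theta_\pm=\frac{(1\pm\eta)B}{m^2Q}.$$

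*Step 1: a sufficient event.* Suppose that
$$\xi^2\le\eta\delta,\qquad R(\theta_-)\le(1-3\eta)\delta,\qquad R(\theta_+)\ge-(1-3\eta)\delta.\tag{11}$$
Then $|\xi|\le\eta^3$, so $N\le n$. Also
$$W(\theta_-)\le(1-\eta)(1+3\eta^3)B<(1-\eta/2)B,$$
and likewise $W(\theta_+)>(1+\eta/2)B$. Hence Step 4 of the algorithm finds some $\hat\theta$, and every admissible $\hat\theta$ lies in $(\theta_-,\theta_+)$. Since $W(\theta)/\theta$ is nonincreasing, $|R(\hat\theta)|\le(1-3\eta)\delta$. Therefore
$$\Big|\frac{\widehat Q}Q-1\Big|=\frac{|R(\hat\theta)-\xi^2|}{(1+\xi)^2}\le(1-\eta)\delta,$$
which gives $|\widehat H-H_2|\le\delta$.

We bound the failure probability of the slightly stronger event in which $4\eta$ replaces $3\eta$ in (11). Let $S_\pm=\sum_xY_x$, where $Y_x$ is the variable of Lemma 3 for $\lambda=\lambda_x$ and $\theta=\theta_\pm$. The summands are independent, and by (8),
$$S_\pm=(1\pm\eta)B\,R(\theta_\pm),\qquad V_\pm:=\theta_\pm^2\sum_xv(\lambda_x)=(1\pm\eta)^2B^2\sigma_m^2.$$
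The three bad events are
$$\xi^2>\eta\delta,\qquad S_->2L(1-\eta)(1-4\eta),\qquad -S_+>2L(1+\eta)(1-4\eta).\tag{12}$$
Since $m\ge n/2\ge L/(2\kappa\delta)$, we have
$$\theta_\pm\le B\sigma_m^2,\qquad\theta_\pm c\le2B/m\le8\kappa,\qquad \Pr[\xi^2>\eta\delta]\le2e^{-m\eta\delta/3}\le 2e^{-\eta L/(6\kappa)}.\tag{13}$$

*Step 2: the version with $\sqrt{2L}$.* By Lemma 1, the hypothesis on $n$ gives $2L\sigma_m^2\le\delta^2/(1+C_1\eta)$, where $C_1=C/2$. By (13), $\theta_\pm\le\delta\le\eta^5$ and $\theta_\pm c\le\eta^5$, so Lemma 3(ii) applies. Markov's inequality bounds the probability of each of the last two events in (12) by
$$\exp\Big(-2L(1-5\eta)+\frac{1+O(\eta)}{1+C_1\eta}\,L\Big)\le e^{-(1+\eta)L},$$
provided that $C$ is large and $\eta_0$ is small. As $e^{-L}=\epsilon/2\le\frac14$, the total failure probability is at most
$$2e^{-(1+\eta)L}+2e^{-L/\eta}\le\epsilon\,(4^{-\eta}+4^{1-1/\eta})\le\epsilon.$$

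*Step 3: the exact quantile.* Choose $\epsilon_0=\epsilon_0(\eta)$ so that $2L\le(1+\eta)z^2$ for $\epsilon\le\epsilon_0$. For such $\epsilon$, replacing $z$ by $\sqrt{2L}$ increases $n_*$ by a factor of at most $1+\eta$. So Step 2 proves the claim after enlarging $C$.

Suppose that no $\kappa$ works for $\epsilon\in[\epsilon_0,\frac12]$. Then there is a sequence of instances with $\kappa\to0$ and $z^2\sigma_m^2\le\delta^2/(1+C_1\eta)$, in which the union of the events (12) has probability above $\epsilon$. Along it, $V_\pm$ is bounded. Passing to a subsequence, we may assume that $\epsilon$ and $V_\pm$ converge.

By (13), $\theta_\pm\to0$ and $\gamma=\theta_\pm c\to0$. Each $\mu_x=\theta_\pm\lambda_x$ satisfies $4\mu_x(\mu_x-\gamma)^2\le\theta_\pm V_\pm\to0$, so $\max_x\mu_x\to0$. Lemma 3(i) now gives $\ln\mathbb Ee^{sS_\pm}=V_\pm s^2/2+o(1)$ for $|s|\le1$. Thus $S_\pm$ converges weakly to a centred normal law with variance $\lim V_\pm$, possibly zero.

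The thresholds in (12), divided by $\sqrt{V_\pm}$, equal
$$(1-4\eta)\delta/\sigma_m\ge(1-4\eta)\sqrt{1+C_1\eta}\;z\ge(1+\eta)z.$$
By (13), the first event in (12) has probability tending to zero. The limiting failure probability is therefore at most $2\bar\Phi((1+\eta)\lim z)<\lim\epsilon$, a contradiction. ∎

### 3.2 The Lower Bound

Fix $\eta\in(0,\frac12]$ and consider a sequence of instances with $\delta\to0$ and $rL/(\delta n_*)\to0$. All asymptotics in this subsection, and in the proofs of Lemmas 4 and 5, refer to this sequence. Implied constants may depend on $\eta$ and on the fixed numbers $h,h'$ below. Put
$$m=(1-\eta/2)n_*,\qquad\zeta=\frac\delta{\sigma_m},\qquad\theta=\frac{\zeta^2}{\delta m^2Q},\qquad\gamma=\theta c=\frac{\zeta^2}{\delta m}.$$
Lemma 1 and (8) give
$$(1-\eta/2)z\le\zeta\le(1-\eta/4)z,\qquad 4\gamma t+2\theta=\delta,\qquad\theta^2\sum_xv(\lambda_x)=\zeta^2.\tag{14}$$
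Let $\omega=\max\{\theta,r\gamma\}$. Then $\omega\to0$, and $\theta\lambda_x\le\omega$ for all $x$.

For fixed $h\ge0$ and independent uniform signs $\tau_x$, define
$$\alpha_x=2\theta(\lambda_x-c)=2\gamma d_x,\qquad b_h=\sqrt{2h\theta},\qquad\Lambda_x=\lambda_xe^{h\alpha_x}(1+b_h\tau_x).$$
Let $q_h$ be the random distribution proportional to $(\Lambda_x)$. Given the signs, draw independent counts $N_x\sim\mathrm{Poi}(\Lambda_x)$. Let $P_h$ be the unconditional law of these counts.

**Lemma 4 (Entropy Shift).** *Uniformly over the signs and over $x$, we have $\Lambda_x/\lambda_x=1+o(1)$ and*
$$\sqrt{t(q_h)}\le(1+o(1))\big(\sqrt t+\sqrt{(h+o(1))\delta}\big).$$
*Outside an event of probability $o(\epsilon)$, $\ H_2(q_h)=H_2(p)-h\delta+o(\delta)$.*

**Lemma 5 (Overlap).** *Fix $h\ne h'$, and let $\zeta'=|h-h'|\zeta/2$ and $\mathrm{ov}=\sum\min(P_h,P_{h'})$. If $\zeta$ has a finite limit, then $\mathrm{ov}=2\bar\Phi(\zeta')+o(1)$. If $\zeta\to\infty$, then $\mathrm{ov}\ge\exp(-(1+o(1))\zeta'^2/2)$.*

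*Proof of Theorem 2.* For $q\in\mathcal U_\eta(p)$ and $\kappa\le\eta^3/8000$, condition (R) gives $\sigma^2_{n_*(p)}(q)\le(1+2\eta)\delta^2/z^2$. By Lemma 1, this proves the last assertion.

If the main assertion fails for every $\kappa$, there is a sequence as above, with algorithms that use $n\le(1-\eta)n_*$ samples and are correct on $\mathcal U_\eta(p)$. We may assume that $\epsilon$ converges and that $\zeta$ converges in $(0,\infty]$. Put
$$k=\lceil40/\eta\rceil,\qquad h_j=2j(1+\eta/8)\quad(1\le j\le k).$$
Then $2\le h_j\le90/\eta$. We use Lemma 4 together with $(\sqrt t+\sqrt y)^2\le(1+\eta/2)t+(1+2/\eta)y$. It shows that $q_{h_j}\in\mathcal U_\eta(p)$ outside an event of probability $o(\epsilon)$.

Given counts drawn from $P_{h_j}$, arrange the observations in random order and run the algorithm on the first $n$. If there are fewer than $n$, output $0$. Given the signs, the total count is Poisson with mean $(1+o(1))m$. Since $m/L\to\infty$, (5) shows that it is below $n$ with probability $o(\epsilon)$. Otherwise the algorithm receives independent samples from $q_{h_j}$.

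So under $P_{h_j}$, the output lies within $(1+\eta/16)\delta$ of $a_j=H_2(p)-h_j\delta$, except with probability $(1+o(1))\epsilon$. Let $y_j=(a_j+a_{j+1})/2$. For $j<k$,
$$P_{h_j}[\widehat H\le y_j]+P_{h_{j+1}}[\widehat H>y_j]\ge\sum\min(P_{h_j},P_{h_{j+1}}).$$
Under $P_{h_j}$, the events $\widehat H\le y_j$ and $\widehat H>y_{j-1}$ are disjoint, and both are errors. Summing over $j$ yields
$$(k-1)\min_{j<k}\sum\min(P_{h_j},P_{h_{j+1}})\le k(1+o(1))\epsilon.\tag{15}$$
For adjacent indices, (14) gives $\zeta'=(1+\eta/8)\zeta\le(1-\eta/8)z$.

If $\epsilon\to0$, then $\epsilon=e^{-(1+o(1))z^2/2}$, and Lemma 5 contradicts (15).

Otherwise $\epsilon$ has a positive limit. The normal density $\varphi$ satisfies $\varphi(z)\ge z\bar\Phi(z)$, so
$$2\bar\Phi(\zeta')\ge\epsilon+\frac\eta4z\varphi(z)\ge\Big(1+\frac{\eta z^2}8\Big)\epsilon\ge\Big(1+\frac\eta{20}\Big)\epsilon.$$
Since $(k-1)(1+\eta/20)>k$, Lemma 5 again contradicts (15). ∎

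### 3.3 Consequences

*Proof of Remark 1.* Let $\rho=rL/(\delta n_*)$, so that (R) reads $\rho\le\kappa$. Lemma 1 gives $\rho=O(r\delta/t)$ and $\rho=O(r\sqrt{L/K})$. These bounds cover the first and third cases, and the second case when $r\le2$. If $r>2$, then $tK\ge r^3/4$, so $n_*^3\ge8tKz^4/\delta^4\ge2r^3z^4/\delta^4$. Hence $\rho^3=O(L\delta)$. ∎

*Proof of Corollary 1.* (a) By Lemma 1, every source in the class has $t\le T$ and $K\le e^M$. Also $L/\delta=o(n_*(T,e^M))$. Theorem 1, with $\eta$ arbitrarily small, gives the upper bound.

For the lower bound, fix a small $\eta$. Put $T'=T/(1+2\eta)$ and $j=\lfloor e^M/(1+T')^2\rfloor\ge1$. Let $p$ have $j$ atoms of mass $1/(j(1+T'))$, and spread the remaining mass evenly over further symbols. As the number of these symbols grows,
$$t(p)\to T',\qquad r(p)\to1+T',\qquad K(p)\to j(1+T')^2\ \text{ from below}.$$
Take this number large enough. Since $\delta=o(T)$, the set $\mathcal U_\eta(p)$ lies in the class. Condition (R) holds because $\rho=O(\delta(1+T)/T)\to0$. Finally, $e^M-K(p)\le(1+T)^2$, so (1) gives
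$$n_*(p)\ge(1-O(\eta))\,n_*(T,e^M)-O(z(1+T)/\delta).$$
The last term is $o(Tz^2/\delta^2)$. Theorem 2 completes the lower bound. The formula for $\Delta=\infty$ follows from Lemma 1, since then $\sqrt{e^M}=1+T$.

(b) By Lemma 1 and Theorem 1, the upper bound follows once we show $t\le(3\sqrt3/16+o(1))\sqrt k$. Let $a$ be the sum of $p(x)^2$ over the atoms above $k^{-2/3}$. Since $Q\ge1/k$, we have $t\le a^{3/2}/Q^2+k^{1/3}$.

If $a\ge k^{-5/6}$, the first term is at most $k^{5/12}$. Otherwise those atoms have total mass at most $k^{-1/12}$, by Cauchy–Schwarz. Then $Q\ge a+b$ with $b=(1-k^{-1/12})^2/k$, and
$$\max_a\frac{a^{3/2}}{(a+b)^2}=\frac{3\sqrt3}{16}\,b^{-1/2}.$$

For the lower bound, take one atom of mass $\sqrt{3/k}$ and make the rest uniform. Then $t\sim3\sqrt{3k}/16$ and $r=O(t)$, so $\rho=O(\delta)$ and Theorem 2 applies. ∎

*Proof of Proposition 1.* Let $b\ge2$ be the block length. If $b\le\sqrt K/2$, each block contains a collision with probability at most $1/8$. By Markov's inequality, the median is then zero with probability at least $3/4$, so the estimator fails.

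Hence $b>\sqrt K/2$. Put $j=\lceil2b/\sqrt K\rceil+1$, so that $j\le4b/\sqrt K+1\le b$. Suppose that the first $j$ samples agree within every block. Then every block estimate is at least $\frac{j(j-1)}{b(b-1)}\ge4/K>e^\delta Q$, which is an error. Therefore $\epsilon\ge K^{-\ell(j-1)}\ge K^{-4n/\sqrt K}$. ∎

### 3.4 Proofs of the Lemmas

*Proof of Lemma 2.* Substituting $\mu=yu$ gives
$$G(u)/u=\min_{y>0}\{y^2u+2y^3u^2+y-1-\ln y\},$$
which is nondecreasing in $u$. The minimizer is unique and smooth in $u$, and it satisfies $u=\mu+2\mu^2+6\mu^3$. By the envelope theorem, the derivative of $G(u)/u^2$ is $(2\mu^3-I(u,\mu))/u^3$. This is nonpositive, because (6) gives
$$I(u,\mu)\ge2\mu^3\,\frac{(1+3\mu)^2}{1+2\mu/3+2\mu^2}\ge2\mu^3.$$
So $G(u)/u^2$ is nonincreasing. Taking $\mu=u$ shows $G(u)\le u^2+2u^3$, and monotonicity improves this to $G(u)\le u^2$. All the assertions before (9) now follow from (2).

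*Upper bound in (9).* We have $u\psi(u)\le\max\{G(u),u\min(u,\eta)\}$, and the bound for $G$ holds by definition. For the other term we may assume $y=u-\mu>0$. Then
$$u\min(u,\eta)-\mu^2\le\frac{\min(u,\eta)}u\,(u^2-\mu^2)\le2y\min(u,\eta).$$
If $y\ge4\eta u$, this is at most $2\eta y\le y^2/(2u)\le I(u,\mu)$. Otherwise $u\le\mu/(1-4\eta)$, and we use $2yu\le y^2/(2u)+2u^3\le I(u,\mu)+2u^3$.

*Lower bound in (9).* We have $u\psi(u)\ge\min\{G(u),u/7\}$. By (7),
$$I(u,\mu)+u/7\ge\mu(1-e^{-1/7})\ge\mu/8\ge\mu^2-2\mu^3,$$
which also covers $u=0$. Next, for every $\nu>0$,
$$\mu^2-\nu^2\le(\sqrt\mu-\sqrt\nu)^2+\tfrac14(\sqrt\mu+\sqrt\nu)^2(\mu+\nu)^2\le I(u,\mu)+I(u,\nu)+2\mu^3+2\nu^3.$$
Here the first step is $ab\le a^2+b^2/4$. The second uses (7) and $(\mu+\nu)^3\le4(\mu^3+\nu^3)$. Taking for $\nu$ the minimizer in $G(u)$ gives $G(u)\ge\mu^2-2\mu^3-I(u,\mu)$. ∎

*Proof of Lemma 3.* (i) The map $a\mapsto2s(\mu e^a-\gamma)$ sends $[-\eta,\eta]$ into itself, so it has a fixed point $a$. This point satisfies $a=O(\omega)$ and $a=2s\theta(\lambda-c)(1+O(\omega))$. Put $\nu=\lambda e^a$, so that $\theta\nu\le\eta/7$, and let
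$$Z=w(N)-\theta(2\nu N-\nu^2).$$
By the choice of $a$, we have $sY=sZ+a(N-\lambda)-s\theta(\nu-\lambda)^2$. So (4) gives
$$\ln\mathbb E_\lambda e^{sY}=\lambda(e^a-1-a)-s\mu\lambda(e^a-1)^2+\ln\mathbb E_\nu e^{sZ}.$$
The first two terms sum to $4\theta^2\lambda(\lambda-c)^2(s^2/2+O(\omega))$. Since $\nu=\lambda(1+O(\omega))$ and $\theta\nu=O(\omega)$, it remains to prove
$$\mathbb E_\nu e^{sZ}=1+s^2\theta^2\nu^2+O(\omega\theta^2\nu^2).\tag{16}$$

Let $D=(N-\nu)^2-N$ and $\Pi=1+s\theta D+s^2\theta^2D^2/2$. As $\mathbb E_\nu D=0$ and $\mathbb E_\nu D^2=2\nu^2$, we have $\mathbb E_\nu\Pi=1+s^2\theta^2\nu^2$. Put $J=1+\eta/\theta\le2\eta/\theta$. We bound $\mathbb E_\nu|e^{sZ}-\Pi|$ separately on $N>J$ and on $N\le J$.

On $N>J$, both $w(N)$ and $\theta(2\nu N-\nu^2)$ lie in $[0,N/7]$, and $|D|\le N^2$. Thus $|e^{sZ}-\Pi|=O(e^{N/7})$. For $j>J$ we have $e^{8/7}\nu/j\le e^{8/7}\theta\nu/\eta<\frac12$. The contribution is therefore at most a constant times
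$$\sum_{j>J}\Big(\frac{e^{8/7}\nu}j\Big)^j=O\big(\theta^2\nu^2\eta^{-2}2^{-\eta/\theta}\big)=O(\theta^3\nu^2),$$
where the last step uses $\eta\ge\theta^{1/5}$.

On $N\le J$ we have $Z=\theta D$, so $|e^{sZ}-\Pi|\le\theta^3|D|^3e^{\theta|D|}$. There are two cases.

- If $\nu<1$, then $|D|\le\nu^2$ at $N=0$ and $|D|\le2\nu$ at $N=1$. For $2\le N\le J$ we have $|D|\le N^2$ and $\theta|D|\le N$. Summing against the Poisson probabilities gives $O(\theta^3\nu^2)$.
- If $\nu\ge1$, then $\mathbb E_\nu D^6=O(\nu^6)$. On $N\le J$ we have $|N-\nu|\le J$ and $\theta|D|\le\theta(N-\nu)^2+1$. For $y\le J$, (5) gives $\Pr[|N-\nu|\ge y]\le2e^{-y^2/(4J)}\le2e^{-4\theta y^2}$. Hence $\mathbb E_\nu[e^{2\theta|D|}\mathbf 1_{N\le J}]=O(1)$, and Cauchy–Schwarz gives $O(\theta^3\nu^3)$.

This proves (16).

(ii) By (i), we may assume $\mu>\eta/8$, and then $\lambda\ge1$. Let $s=\pm1$, $b=2s\gamma$, $\nu=\lambda e^{-b}$ and $\Gamma=2\theta^2\lambda^3=2\lambda\mu^2$. By (4),
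$$\ln\mathbb E_\lambda e^{sY}=\lambda(e^{-b}-1+b)+s\theta(\nu^2-\lambda^2)+\ln\sum_{j\ge0}T_j,\qquad T_j=\frac{e^{-\nu}\nu^j}{j!}\,e^{s(w(j)-\theta\nu^2)}.$$
The first two terms are $O(\lambda\gamma^2+\lambda\mu\gamma)=O(\eta)\Gamma$.

Note that $I(j,\nu)=I(\theta j,\theta\nu)/\theta$. Apply (9) at the pair $(\theta j,\theta\nu)$, together with (5) and (10). The terms involving $I$ cancel, leaving
$$\ln T_j\le\tfrac17+2(1-4\eta)^{-3}\theta^2\nu^3=\tfrac17+(1+O(\eta))\Gamma\qquad\text{for every }j.$$
By (10), $T_{j+1}/T_j\le e^{2/7}\nu/(j+1)\le\frac12$ once $j+1\ge3\nu$. Hence $\sum_jT_j\le(3\nu+3)\max_jT_j$. Now $\frac17+\ln(3\nu+3)=O(\lambda^{1/4})$, and
$$\lambda^{1/4}/\Gamma=\tfrac12\,\theta^{3/4}\mu^{-11/4}=O(\eta).$$
So $\ln\mathbb E_\lambda e^{sY}\le(1+O(\eta))\Gamma$. Finally, $c/\lambda=\gamma/\mu\le8\eta^4$ gives $\Gamma\le(1+O(\eta))\theta^2v(\lambda)/2$. ∎

*Proof of Lemma 4.* Write $\langle g\rangle=\sum_xp(x)g_x$ and $\Lambda_x=\lambda_x(1+f_x)$. Then
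$$f=\beta+(1+\beta)b_h\tau,\qquad\beta_x=e^{h\alpha_x}-1=2h\gamma d_x(1+O(\omega)).$$
Since $|\alpha_x|\le2\omega$, we have $\max_x|f_x|=o(1)$. Also $q_h=p(1+f)/(1+\langle f\rangle)$. Expanding, with $p/Q=1+d$ and $\langle d\rangle=0$, gives
$$\frac{Q(q_h)}Q-1=\frac{2\langle df\rangle+\langle(1+d)f^2\rangle-\langle f\rangle^2}{(1+\langle f\rangle)^2}.\tag{17}$$

By (14), both $\langle\beta^2\rangle$ and $\langle(1+d)\beta^2\rangle$ are $O(r\gamma^2t)=o(\delta)$, and $b_h^2\le h\delta$. The weights $p$ and $p(1+d)$ are both probability distributions. The triangle inequality in the corresponding $L^2$ norms shows that, for all signs,
$$\langle f^2\rangle=2h\theta+o(\delta),\qquad\langle(1+d)f^2\rangle=2h\theta+o(\delta).$$
Moreover,
$$2\langle df\rangle=4h\gamma t+o(\delta)+2X_1,\qquad\langle f\rangle=o(\sqrt\delta)+X_2,$$
where $X_1=b_h\langle d(1+\beta)\tau\rangle$ and $X_2=b_h\langle(1+\beta)\tau\rangle$.

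These are sums of independent signs. Their variances are, respectively,
$$O\big(\theta t\max_xp(x)\big)=O(\omega t/m)=O(\omega\delta^2/\zeta^2),\qquad O(\theta Q)=O(\gamma^2\delta/\zeta^2).$$
By Hoeffding's inequality, $|X_1|\le\omega^{1/4}\delta$ and $X_2^2\le\omega^{1/4}\delta$, except with probability $4e^{-\Omega(L/\sqrt\omega)}=o(\epsilon)$. When both bounds hold, (17) equals $h(4\gamma t+2\theta)+o(\delta)=h\delta+o(\delta)$. This is the claimed entropy shift.

Finally, $t(q_h)Q(q_h)^2$ is the variance of $q_h(X)$ for $X\sim q_h$. It is at most the second moment about $Q/(1+\langle f\rangle)$. Since $q_h/p=1+o(1)$ uniformly,
$$t(q_h)\le(1+o(1))\big\langle(d(1+f)+f)^2\big\rangle.$$
The triangle inequality and $\langle f^2\rangle\le(h+o(1))\delta$ finish the proof. ∎

*Proof of Lemma 5.* We first prove that, for $s\in[0,1]$,
$$\ln\sum P_h^{1-s}P_{h'}^{s}=-\tfrac12s(1-s)(h-h')^2\zeta^2+o(\zeta^2).\tag{18}$$
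Both laws are products over symbols. Fix one symbol and drop its index, noting that $\theta^2v=\lambda\alpha^2+2\theta^2\lambda^2$. By (14), it suffices to show that this symbol contributes $-\frac12s(1-s)(h-h')^2\theta^2v+O(\sqrt\omega\,\theta^2v)$.

Let $\lambda_h=\lambda e^{h\alpha}$ and $\nu=\lambda_h^{1-s}\lambda_{h'}^s$. The marginal of $P_h$ has density
$$g_h(j)=\tfrac12\sum_\pm(1\pm b_h)^je^{\mp b_h\lambda_h}$$
with respect to $\mathrm{Poi}(\lambda_h)$. The contribution of the symbol is therefore
$$\big[\nu-(1-s)\lambda_h-s\lambda_{h'}\big]+\ln\mathbb E_\nu\big[g_h^{1-s}g_{h'}^s\big].\tag{19}$$
The bracket equals $-\frac12s(1-s)(h-h')^2\lambda\alpha^2+O(\omega\lambda\alpha^2)$.

For the second term, put $\ell_\pm=(1\pm b_h)^Ne^{\mp b_h\nu}$ and $y_h=b_h(\nu-\lambda_h)$. Then $y_h^2=O(\omega\lambda\alpha^2)$, and
$$g_h=(1+E_h+F_h)\cosh y_h,\qquad E_h=\frac{\ell_++\ell_-}2-1,\qquad F_h=\frac{\ell_+-\ell_-}2\tanh y_h.$$
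The factors $\cosh y_h$ and $\cosh y_{h'}$ contribute $O(\omega\lambda\alpha^2)$ to (19).

The moments of $E_h$ and $F_h$ follow from the identity
$$\mathbb E_\nu\prod_i(1+u_i)^Ne^{-u_i\nu}=\exp\Big(\nu\Big[\prod_i(1+u_i)-1-\sum_iu_i\Big]\Big).\tag{20}$$
It gives $\mathbb E_\nu E_h=\mathbb E_\nu F_h=0$ and
$$\mathbb E_\nu E_hE_{h'}=\cosh(\nu b_hb_{h'})-1=2hh'\theta^2\lambda^2(1+O(\omega)),$$
$$\mathbb E_\nu F_h^2=\sinh(\nu b_h^2)\tanh^2y_h=O\big(\omega\min\{1,\lambda\alpha^2\}\big).$$
The first formula is valid also for $h'=h$.

For $0\le i\le4$, the moment $\mathbb E_\nu(1+E_h)^i$ is the average of (20) over independent uniform choices $u_1,\dots,u_i\in\{\pm b_h\}$. The exponent in (20) is then $O(\nu b_h^2)$, has mean zero, and has second moment $\nu^2\big(\binom i2b_h^4+O(b_h^6)\big)$. Hence
$$\mathbb E_\nu(1+E_h)^i=1+\tfrac12\tbinom i2\nu^2b_h^4+O(\omega\theta^2\lambda^2).$$
The fourth finite difference in $i$ annihilates the main terms, so $\mathbb E_\nu E_h^4=O(\omega\theta^2\lambda^2)$. By Cauchy–Schwarz, $\mathbb E_\nu|E_h|^3=O(\sqrt\omega\,\theta^2\lambda^2)$.

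Let $\chi(a)=\min\{a^2,|a|^3\}$. For $a,a'\ge-1$,
$$(1+a)^{1-s}(1+a')^s=1+(1-s)a+sa'-\tfrac12s(1-s)(a-a')^2+O(\chi(a)+\chi(a')).$$
This is Taylor's theorem when $|a|,|a'|\le\frac12$. Otherwise every term is $O(\max\{a^2,a'^2\})$, so it holds as well. Apply it to $a=E_h+F_h$ and $a'=E_{h'}+F_{h'}$, using $\chi(E+F)\le8|E|^3+4F^2$. The moment bounds and Cauchy–Schwarz give
$$\mathbb E_\nu\big[(1+a)^{1-s}(1+a')^s\big]=1-s(1-s)(h-h')^2\theta^2\lambda^2+O(\sqrt\omega\,\theta^2v).$$
The distance of this quantity from $1$ is $O(\mathbb E_\nu a^2+\mathbb E_\nu a'^2)=O(\min\{\omega,\theta^2v\})$. Taking its logarithm thus adds an error $O(\omega\theta^2v)$. Together with the bracket in (19), this proves (18).

Now let $\Omega_0=\sum\sqrt{P_hP_{h'}}$, let $\bar P=\sqrt{P_hP_{h'}}/\Omega_0$, and let $U=\ln(P_{h'}/P_h)$. Then $\mathrm{ov}=\Omega_0\,\mathbb E_{\bar P}e^{-|U|/2}$, and (18) gives
$$\ln\Omega_0=-\zeta'^2/2+o(\zeta^2),\qquad\ln\mathbb E_{\bar P}e^{uU}=2u^2\zeta'^2+o(\zeta^2)\quad(|u|\le\tfrac12).$$

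If $\zeta$ has a finite limit, Curtiss's theorem shows that $U$ is asymptotically $\mathcal N(0,4\zeta'^2)$ under $\bar P$. A standard normal variable $g$ satisfies $\mathbb Ee^{-\zeta'|g|}=2e^{\zeta'^2/2}\bar\Phi(\zeta')$, which gives the first assertion.

If $\zeta\to\infty$, Markov's inequality gives $\bar P[|U|>4u\zeta'^2]\to0$ for each fixed $u\in(0,\frac12]$. Hence $\mathrm{ov}\ge\exp(-(\frac12+2u+o(1))\zeta'^2)$. Since $u$ is arbitrary, the second assertion follows. ∎

## 4 Applications to Anomaly Detection

### 4.1 Monitoring Random Number Generators

Consider a stateless generator as in [BL05]. Suppose that its output distribution, in both the healthy and the degraded state, belongs to the class of Corollary 1(a). Run Algorithm 1 on each window, and raise an alarm when $\widehat H<H_0-\delta$, where $H_0$ is the required entropy.

A source with $H_2\ge H_0$ triggers the alarm with probability at most $\epsilon$. A source with $H_2<H_0-2\delta$ escapes it with probability at most $\epsilon$. As $\delta\to0$ and $\delta/T\to0$, windows of length $(1+o(1))n_*(T,e^M)$ suffice. For nearly flat sources, where the term in $e^M$ dominates, this length grows like $\sqrt{\ln(1/\epsilon)}$, whereas the bounds based on medians grow like $\ln(1/\epsilon)$.

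### 4.2 Traffic Monitoring with Forged Samples

When the symbols are source addresses of packets [XLZ11], some observations may be forged in order to mislead the monitor.

**Corollary 2.** *Theorem 1 remains valid if an adversary, after seeing the sample, replaces at most $\eta L$ observations by arbitrary symbols.*

*Proof.* One replacement lowers at most one count and raises at most one. By (10), it changes $W(\theta)$ by at most $2/7$. All the replacements together change $R(\theta_\pm)$ by at most $\frac{2\eta L}{7(1-\eta)B}\le\eta\delta$. The proof of Theorem 1 established (11) for the original sample with $4\eta$ in place of $3\eta$. Hence (11) holds for the modified sample, and Step 1 applies. ∎

## 5 Conclusion

For small $\delta$, the Gaussian formula (1) gives the sample complexity of collision entropy estimation up to a factor $1+o(1)$, at every confidence level. This holds locally under (R), and in the minimax sense for the classes of Corollary 1.

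Three questions remain open:

- We do not determine the local constant when (R) fails. This happens, for example, for nearly flat sources with $\epsilon\le e^{-\Omega(K)}$.
- Our threshold $\kappa$ is explicit only in the version of Theorem 1 with $\sqrt{2L}$.
- We do not treat algorithms that choose their own sample size.
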